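\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\He}{\mathrm{He}}
\newcommand{\Gal}{\mathrm{Gal}}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\Alt}{\mathfrak A}

\title[Explicit solutions of frozen CMS models]{Explicit solutions and Galois groups of the frozen Calogero-Moser-Sutherland equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\subjclass[2020]{Primary 34A05; Secondary 12F10, 33C45, 35K05, 70F10}
\keywords{Calogero-Moser-Sutherland models, freezing regime, heat polynomials, monodromy, solvability by radicals.}

\begin{abstract}
In the freezing regime, the paths of $N$ Calogero-Moser-Sutherland particles are algebraic functions of time. For the root system $A_{N-1}$ we determine all starting points for which they can be expressed by radicals, or even by quadratures. This happens precisely for $N\le4$, for symmetric starting points with $N\le 9$, and for the self-similar solutions built from the zeros of Hermite polynomials. Along the way we show that every polynomial solution of the one-dimensional heat equation which is neither self-similar nor symmetric has a doubly transitive Galois group, and is thus irreducible. For $B_N$ with $N\ge10$, under a necessary-in-general hypothesis on the Galois group of a Laguerre polynomial, and for $D_N$ with $N\ge11$, we likewise show that only the self-similar solutions are explicit.
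\end{abstract}

\maketitle

\section{Introduction}

Calogero-Moser-Sutherland models describe $N$ diffusing particles on $\mathbb R$ which repel each other. If the inverse temperature tends to infinity, the rescaled particles follow an ordinary differential equation (ODE) which depends on a root system; see \cite{AV}. For $A_{N-1}$ this ODE is
\begin{equation}\label{ode-a}
\dot x_i=H_i(x):=\sum_{j\ne i}\frac1{x_i-x_j}\qquad(i=1,\ldots,N)
\end{equation}
on the Weyl chamber $C_N^A=\{x_1\ge\ldots\ge x_N\}$. For $B_N$ it is
\begin{equation}\label{ode-b}
\dot x_i=\sum_{j\ne i}\Bigl(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Bigr)+\frac{\nu}{x_i}\qquad(i=1,\ldots,N)
\end{equation}
with a parameter $\nu>0$ on $C_N^B=\{x_1\ge\ldots\ge x_N\ge0\}$. For $D_N$ it is (\ref{ode-b}) with $\nu=0$ on $C_N^D=\{x_1\ge\ldots\ge x_{N-1}\ge|x_N|\}$.

Voit and Woerner \cite{VW} proved that each point of the closed chamber is the start of exactly one solution which lies in the interior for $t>0$. They also showed that the symmetric polynomials in the $x_i(t)$, or in their squares, are polynomials in $t$. Every particle path is therefore an algebraic function. They computed these functions for $A_2$ by Cardano's formula and for $B_2$ by square roots. For general $N$ one has the \emph{self-similar} solutions of \cite{AV}, which in the case A read
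\begin{equation}\label{selfsim}
x_i(t)=c+h_i\sqrt{t-\tau}
\end{equation}
with the zeros $h_i$ of a Hermite polynomial. It is remarked in \cite{VW,V} that the solutions cannot be found explicitly in general. We ask for which starting points they can.

We use a wide notion of an explicit formula. A function is \emph{expressible by quadratures} if it arises from rational functions by arithmetic operations, integrations and exponentiations. This covers radicals, logarithms, the trigonometric functions and their inverses. An algebraic function is expressible by quadratures if and only if it is expressible by radicals, that is, if and only if its Galois group over $\mathbb C(t)$ is solvable; see \cite{K}.

The aim of this paper is a complete answer for $A_{N-1}$. We prove in Theorem \ref{main-a} that the solution of (\ref{ode-a}) is expressible by radicals in the following cases:
\begin{enumerate}
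\item $N\le4$;
\item $N\le9$, and the starting configuration is symmetric about its mean;
\item the solution is self-similar.
\end{enumerate}
In all other cases, not a single moving particle has a path which is expressible by quadratures.

The main step is Theorem \ref{trans-a}. It says that the Galois group is doubly transitive for every solution which is neither symmetric nor self-similar. It holds for complex starting points too, and so it gives the factorization of all polynomial solutions of the heat equation in one space variable. As a consequence, the path of one moving particle determines the number of particles and all other paths. For $B_N$ we obtain similar results if $N\ge5$ and if the Galois group of $L_N^{(\nu-1)}$ contains the alternating group. An example with $N=5$ shows that this hypothesis cannot simply be dropped. For $D_N$ with $N\ge6$ no such hypothesis is needed. In the cases B and D, solvability for exactly nine moving particles is settled only in part.

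The connection between (\ref{ode-a}) and the zeros of solutions of the heat equation is well known; see \cite{CSV,V}. Papanicolaou, Kallitsi and Smyrlis \cite{PKS} study these zeros in complex time as branches of multivalued functions. Much of the later work, such as \cite{HHJK,CM}, concerns their dynamics and their asymptotic distribution. We are not aware of earlier results on the Galois groups. Generic starting points are easy to handle, as one example with a full symmetric group suffices (see Lemma \ref{riccati}). The difficulty is to exclude isolated starting points at which many complex collisions coincide.

To do so we compare residues, in the spirit of the index theorem of Camacho and Sad \cite{CS}. Near a collision in complex time the particles are described by Hermite polynomials of lower degree, and near $t=\infty$ by the one of degree $N$. By the residue theorem, a small Galois group over $\mathbb C(t)$ forces algebraic relations between the zeros of these polynomials. Such relations contradict the results of Schur \cite{Sch} and Laishram \cite{La} on their Galois groups over $\mathbb Q$. The next three sections carry this out for the types A, B and D.

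\section{The root system $A_{N-1}$}

For a solution $x$ of (\ref{ode-a}) put $u(t,z):=\prod_i(z-x_i(t))$. The recursion for the elementary symmetric polynomials in Section 2 of \cite{VW} says that $u$ is a polynomial with
\begin{equation}\label{heat}
u_t+\tfrac12u_{zz}=0;
\end{equation}
see also Theorem 2.12 of \cite{V}. We call any $u\in\mathbb C[t,z]$ which satisfies (\ref{heat}) and is monic of degree $N$ in $z$ a \emph{caloric polynomial of degree $N$}.

Let $\He_m$ be the monic Hermite polynomials for the weight $e^{-z^2/2}$, and let $P_m(t,z):=t^{m/2}\He_m(z/\sqrt t)$. If $u(\tau,z)=\sum_kc_k(z-\xi)^k$, then
\begin{equation}\label{expansion}
u(t,z)=\sum_{k=0}^Nc_kP_k(t-\tau,z-\xi).
\end{equation}
In particular, each nonzero polynomial solution of (\ref{heat}) is a constant multiple of a caloric polynomial. The mean $c$ of the zeros of $u(t,\cdot)$ does not depend on $t$, and we call it the center. We say that $u$, or $x$, is \emph{self-similar} if $u=P_N(t-\tau,z-c)$ for some $\tau$. This always holds for $N\le2$. We say that $u$ is \emph{symmetric} if it is even or odd in $z-c$. It suffices to check this for $t=0$.

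Unless stated otherwise we assume $c=0$. We put $n:=\lfloor N/2\rfloor$ and label the zeros $h_i$ of $\He_N$ increasingly by the set $I$, which consists of $\pm1,\ldots,\pm n$ and, for odd $N$, of $0$. Thus $h_{-i}=-h_i$. We write $\eta_a:=h_a^2$ for $a=1,\ldots,n$. Since (\ref{selfsim}) solves (\ref{ode-a}), we have $H_i(h)=h_i/2$.

Let $G$ be the Galois group of $u$ over $\mathbb C(t)$, that is, the monodromy group of its zeros. We write $\Sym_m$ and $\Alt_m$ for the symmetric and alternating groups. The following local description of the zeros is classical; compare Section 3 of \cite{PS}.

\begin{lemma}\label{local-a}
\begin{enumerate}
\item Let $\xi$ be a zero of $u(\tau,\cdot)$ of multiplicity $m$. Then the $m$ zeros of $u(\tau+s^2,\cdot)$ near $\xi$ are holomorphic at $s=0$ and have the form $\xi+h's+O(s^2)$, where $h'$ runs through the zeros of $\He_m$.
\item For large $s$, the zeros of $u(s^2,\cdot)$ are Laurent series $x_i=h_is+O(1/s)$, $i\in I$.
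\item With this labelling, $G$ contains the reversal $w:i\mapsto-i$. Moreover, $G$ is generated by involutions.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{expansion}),
$$s^{-m}u(\tau+s^2,\xi+s\zeta)=c_m\He_m(\zeta)+O(s),\qquad s^{-N}u(s^2,s\zeta)=\He_N(\zeta)+O(s^{-2})$$
for $s\to0$ and $s\to\infty$ respectively. As Hermite polynomials have simple zeros, the implicit function theorem gives (1) and (2). By (2), the monodromy at $\infty$ is $w$. By (1), the monodromies at finite points have order at most $2$, and they generate $G$.
\end{proof}

Let $K_m$ be the field generated over $\mathbb Q$ by the zeros of $\He_1,\ldots,\He_m$. The next lemma links $G$ with these number fields.

\begin{lemma}\label{residue}
Assume that for all $\tau\in\mathbb C$ the zeros of $u(\tau,\cdot)$ have multiplicity at most $m$. Let $\Phi(x)$ be a quadratic form with rational coefficients in the functions $1/(x_i-x_j)$. If $\Phi$ is invariant under $G$, then $\Phi(h)\in K_m$.
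\end{lemma}

\begin{proof}
By invariance, $\varphi(t):=\Phi(x(t))$ is a rational function. Let $\tau\in\mathbb C$ and $t=\tau+s^2$. By Lemma \ref{local-a}(1), each branch of $s/(x_i-x_j)$ has a limit for $s\to0$. This limit is either $0$ or $1/(h'-h'')$ with two zeros of some $\He_k$, $k\le m$. Hence all poles of $\varphi$ are simple, with residues in $K_m$. The sum of these residues is $\lim_{t\to\infty}t\varphi(t)$, which equals $\Phi(h)$ by Lemma \ref{local-a}(2).
\end{proof}

A zero of multiplicity $N$ occurs only for self-similar $u$. The multiplicity $N-1$ can be treated directly.

\begin{lemma}\label{riccati}
Let $N\ge3$. If some $u(\tau,\cdot)$ has a zero of multiplicity exactly $N-1$, then $G=\Sym_N$.
\end{lemma}

\begin{proof}
After translations in $t$ and $z$ we have $u=P_N-\gamma P_{N-1}$ with $\gamma\ne0$. For $t=s^2$ and $z=s\zeta$, the equation $u=0$ becomes $R(\zeta)=\gamma/s$ with $R:=\He_N/\He_{N-1}$. So $G$ contains the monodromy group of the rational function $R$ of degree $N$.

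All poles of $R$, including $\infty$, are simple. The identities $\He_N'=N\He_{N-1}$ and $\He_N=\zeta\He_{N-1}-\He_{N-1}'$ give $R'=N-\zeta R+R^2$. At a critical point we thus have $R\ne0$, $R''=-R\ne0$ and $\zeta=R+N/R$. Hence the critical points are simple and have distinct critical values. The monodromy group of $R$ is therefore transitive and generated by transpositions, so it is $\Sym_N$.
\end{proof}

For $N\ge4$ we now put $K:=K_{N-2}$ and $\Gamma:=\Gal(K(h)/K)$. This is a group of signed permutations of $h_1,\ldots,h_n$. Let $\bar\Gamma\subset\Sym_n$ be the group which it induces on $\eta_1,\ldots,\eta_n$.

With $\delta:=N-2n$, the polynomial $\He_N(z)$ is a constant multiple of $z^\delta L_n^{(\delta-1/2)}(z^2/2)$. We use the following two facts on Laguerre polynomials. First, $L_n^{(\pm1/2)}$ has the Galois group $\Sym_n$ over $\mathbb Q$. This goes back to Schur \cite{Sch}; see \cite{La} for all $n$. Second, by \cite{Sch}, the monic multiple of $L_n^{(\alpha)}$ has the discriminant
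\begin{equation}\label{disc}
\prod_{j=2}^nj^j(\alpha+j)^{j-1}.
\end{equation}

\begin{lemma}\label{arith}
For $n=2$, $\Gamma$ consists of all signed permutations. For $n\ge3$ we have $\bar\Gamma\supset\Alt_n$, and $\Gamma$ contains all changes of an even number of signs.
\end{lemma}

\begin{proof}
Let $n=2$. Up to rational factors, $\eta_2-\eta_1$ and $h_1h_2$ are $\sqrt6,\sqrt3$ for $N=4$ and $\sqrt{10},\sqrt{15}$ for $N=5$. They generate an extension of degree $4$ of $K=\mathbb Q$ and $K=\mathbb Q(\sqrt3)$ respectively. So $\Gamma$ maps onto the quotient of the dihedral group of order $8$ by its center, and hence it is the whole dihedral group.

Let $n\ge3$. We regard $\Gamma$ as a normal subgroup of $\Gamma_0:=\Gal(\mathbb Q(h)/\mathbb Q)$. Then $\bar\Gamma$ is normal in $\Sym_n$, and $\Sym_n/\bar\Gamma$ is a quotient of $\Gal(K/\mathbb Q)$. The latter group embeds into a product of groups of signed permutations of fewer than $n$ letters. For $n\ne4$ it thus has no composition factor $\Alt_n$, and we get $\bar\Gamma\supset\Alt_n$.

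Suppose that $n=4$ and $\bar\Gamma\not\supset\Alt_4$. Then the subfield $M$ of $\mathbb Q(\eta)$ with Galois group $\Sym_3$ lies in $K_7$. Let $M_\pm$ be the splitting fields of $L_3^{(\pm1/2)}$. The group $\Gal(K_7/M_-M_+)$ is a normal $2$-subgroup of $\Gal(K_7/\mathbb Q)$, so it acts trivially on $M$, and $M\subset M_-M_+$. By (\ref{disc}), the quadratic subfields of $M_-$ and $M_+$ are $\mathbb Q(\sqrt2)$ and $\mathbb Q(\sqrt{30})$. Hence $M_-M_+$ has the group $\Sym_3\times\Sym_3$, and $M$ must be $M_-$ or $M_+$. But by (\ref{disc}) the quadratic subfield of $M$ is $\mathbb Q(\sqrt7)$ or $\mathbb Q(\sqrt{15})$, a contradiction.

We next find a sign change $\epsilon\in\Gamma_0$ which changes some, but not all, of the signs. For $N=6$ we have $\He_6\equiv(z^2-2)(z^2-6)(z^2-7)$ modulo $23$, where $2$ and $6$ are squares and $7$ is not. So we may take a Frobenius element.

For $N\ge7$, Bertrand's postulate gives an odd prime $\ell$ with $n<\ell\le N-2$. The recurrence $\He_{k+1}=z\He_k-k\He_{k-1}$ and $\He_\ell\equiv z^\ell$ show that $\He_N\equiv z^\ell\He_{N-\ell}$ modulo $\ell$. As $N-\ell<\ell$, the recurrence and $\He_k'=k\He_{k-1}$ also show that $\He_{N-\ell}$ is separable modulo $\ell$. The constant term of $z^{-\delta}\He_N$ is, up to sign, the product of the odd numbers $\le N$, so $\ell$ divides it exactly once. By Hensel's lemma, $z^{-\delta}\He_N$ factors over $\mathbb Z_\ell$ into a polynomial with separable reduction and an even Eisenstein polynomial of degree $2e:=\ell+1-2\delta$, where $0<e<n$. The inertia group is tame and is generated by a cycle on the $2e$ zeros of the Eisenstein factor. This cycle commutes with $z\mapsto-z$. So its $e$-th power changes exactly $e$ signs, and we take it as $\epsilon$.

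Finally choose $\sigma\in\Gamma$ which induces a $3$-cycle on three indices where $\epsilon$ is not constant. The commutator of $\epsilon$ and $\sigma$ lies in $\Gamma$ and changes exactly two signs. Its conjugates under $\Gamma$ generate all even sign changes.
\end{proof}

The group $\bar\Gamma$ is transitive on the subsets of $\{1,\ldots,n\}$ of each size $k$. Comparing the $k$ smallest with the $k$ largest $\eta_a$, we obtain for $T\subset\{1,\ldots,n\}$ that
\begin{equation}\label{subsets}
\sum_{a\in T}\eta_a\in K\quad\Longrightarrow\quad T=\emptyset\ \text{ or }\ T=\{1,\ldots,n\}.
\end{equation}
We need a similar statement for pairs. Put
$$W(p,q):=\frac{p+q}{(p-q)^2}.$$

\begin{lemma}\label{pairs}
Let $n\ge4$, let $0<\eta_1<\ldots<\eta_n$ be arbitrary, and let $r_{ab}=r_{ba}$ and $\mu_a$ be real numbers. Assume that
$$\sum_{a<b}r_{ab}W(\eta_{\sigma a},\eta_{\sigma b})+\sum_a\frac{\mu_a}{\eta_{\sigma a}}$$
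does not depend on $\sigma\in\Alt_n$. Then there are $\lambda_a\in\mathbb R$ with $r_{ab}=\lambda_a+\lambda_b$ for all $a\ne b$.
\end{lemma}

\begin{proof}
In the space of real functions on unordered pairs, the functions $\lambda_a+\lambda_b$ form a subrepresentation $U\cong\mathbb R^n$ of $\Sym_n$. Its orthogonal complement $U^\perp$ is the irreducible representation of the partition $(n-2,2)$. It stays irreducible over $\mathbb R$ for $\Alt_n$: for $n\ge5$ the partition is not self-conjugate, and $\Alt_4$ acts on the plane $U^\perp$ through rotations of order $3$. For reasons of dimension, $U^\perp$ does not occur in $\mathbb R^n$.

Let $r^\perp$ and $W^\perp$ be the components in $U^\perp$ of $(r_{ab})$ and $(W(\eta_a,\eta_b))$. Matrix coefficients of inequivalent irreducible representations are linearly independent. So the assumption yields $\langle r^\perp,\sigma W^\perp\rangle=0$ for all $\sigma\in\Alt_n$, and hence $r^\perp=0$ or $W^\perp=0$. For $0<p<q$, the function $W(p,q)$ increases in $p$ and decreases in $q$. Thus
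$$W(\eta_1,\eta_2)+W(\eta_3,\eta_4)>W(\eta_1,\eta_3)+W(\eta_2,\eta_4),$$
which shows that $W^\perp\ne0$.
\end{proof}

We now come to the central result.

\begin{theorem}\label{trans-a}
Let $u$ be a caloric polynomial with center $0$ which is not self-similar.
\begin{enumerate}
\item If $u$ is not symmetric, then $G$ is doubly transitive on the $N$ zeros of $u$.
\item If $u$ is symmetric, then $G$ is transitive on $\pm x_1,\ldots,\pm x_n$ and doubly transitive on $x_1^2,\ldots,x_n^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
If Lemma \ref{riccati} applies, then $G=\Sym_N$, so $u$ is not symmetric and (1) holds. This covers $N=3$, because the discriminant of $u$ is not constant by Lemma \ref{local-a}(2). So let $N\ge4$, and let all multiplicities be at most $N-2$. Lemma \ref{residue} then gives $\Phi(h)\in K$ for all invariant $\Phi$.

We first consider an orbit $S\subset I$ of $G$. We have $S=-S$ since $w\in G$. The form $\Phi=4\sum_{i\in S}H_i^2$ gives $\sum_{i\in S}h_i^2\in K$. By (\ref{subsets}), all nonzero indices therefore lie in one orbit.

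Next let $R$ be an orbit of $G$ on unordered pairs. We view $R$ as a graph on $I$ with adjacency matrix $(r_{ij})$, where $r_{-i,-j}=r_{ij}$. For even $N$ we put $r_{a0}:=0$. The letters $a,b,c,d$ will denote distinct indices in $\{1,\ldots,n\}$. The form $\Phi=4\sum_{\{i,j\}\in R}H_iH_j$ gives
\begin{equation}\label{first}
2\sum_{a<b}\beta_{ab}h_ah_b-\sum_ar_{a,-a}\eta_a\in K,\qquad\beta_{ab}:=r_{ab}-r_{a,-b}\in\{0,\pm1\}.
\end{equation}
The sign changes $\epsilon$ from Lemma \ref{arith} act on $h_ah_b$ by the nontrivial character $\epsilon_a\epsilon_b$. For $n\ne4$ these characters are distinct, and so all $\beta_{ab}$ vanish. For $n=4$ we only get $\beta_{ab}h_ah_b+\beta_{cd}h_ch_d=0$. If $\beta_{ab}\ne0$, this gives $\eta_a\eta_b=\eta_c\eta_d$. A $3$-cycle in $\bar\Gamma$ turns this into $\eta_a\eta_c=\eta_d\eta_b$, whence $\eta_b=\eta_c$, which is false. So $r_{ab}=r_{a,-b}$ in all cases. By (\ref{first}) and (\ref{subsets}), $r_{a,-a}$ does not depend on $a$.

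The degree $2\sum_{b\ne a}r_{ab}+r_{a,-a}+r_{a0}$ of the vertex $a$ does not depend on $a$ either, as these vertices lie in one orbit. By parity the same holds for $r_{a0}$, and so the graph $(r_{ab})$ on $\{1,\ldots,n\}$ is regular. For $n\le3$ this means that $r_{ab}$ is constant. For $n\ge4$ we use $\Phi=\sum_{\{i,j\}\in R}(x_i-x_j)^{-2}$ and obtain
$$4\sum_{a<b}r_{ab}W(\eta_a,\eta_b)+\sum_a\frac{r_{a,-a}/4+2r_{a0}}{\eta_a}\in K.$$
Lemma \ref{pairs} gives $r_{ab}=\lambda_a+\lambda_b$, and by regularity $r_{ab}$ is again constant. In summary, each of the following three classes of pairs lies within a single orbit:
$$\{\pm a,\pm b\},\qquad\{a,-a\},\qquad\{\pm a,0\}.$$

If $u$ is symmetric, then $x_{-a}=-x_a$, and the first class shows that $G$ is transitive on the unordered pairs of $x_1^2,\ldots,x_n^2$.

Let $u$ be non-symmetric and $N$ odd. Suppose that $G$ fixes the index $0$. Then $x_0(t)$ is rational and integral over $\mathbb C[t]$, and it tends to $0$ at infinity. So $u(t,0)=0$ for all $t$, and (\ref{heat}) shows that all even $z$-derivatives of $u$ vanish at $z=0$. Then $u$ is odd, which is excluded. Hence $G$ is transitive on $I$, and each graph $R$ is regular. The graph which contains the third class has degree $N-1$ and is thus complete.

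Let $u$ be non-symmetric and $N$ even. Suppose that the first two classes are different orbits. Then $G$ permutes the functions $x_a+x_{-a}$. Their elementary symmetric functions are polynomials in $t$ which tend to $0$ at infinity. So $x_{-a}=-x_a$ for all $a$, which is again excluded.

In each case the permutation group in question is thus transitive on unordered pairs. It is generated by involutions, so it interchanges the two points of some pair. It is therefore doubly transitive.
\end{proof}

\begin{corollary}\label{irred}
\begin{enumerate}
\item Let $u$ be a caloric polynomial with center $c$ which is not self-similar. If $u$ is odd in $z-c$, then $u/(z-c)$ is irreducible in $\mathbb C[t,z]$. Otherwise $u$ itself is irreducible.
\item If two solutions of (\ref{ode-a}), possibly with different numbers of particles, share a non-constant particle path on some time interval, then they are equal.
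\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from the transitivity and Gauss' lemma. For (2) let $u,\tilde u$ be the two caloric polynomials, and let $q$ be the minimal polynomial of the common path over $\mathbb C(t)$. By (1), $q$ has degree $2$ if $u$ is self-similar and degree at least $3$ otherwise, and the same holds for $\tilde u$.

In the first case the path (\ref{selfsim}) determines $c$, $\tau$ and $h_i^2$. It also determines $N$, because the polynomials $L_n^{(\pm1/2)}$ are irreducible over $\mathbb Q$ and pairwise non-proportional. In the second case, $u/q$ and $\tilde u/q$ are monic polynomials in $z$ of degree at most $1$ with constant coefficients. If they were different, then both $q$ and $zq$ would solve (\ref{heat}). This would give $q_z=0$, which is absurd.
\end{proof}

For most $N$, the classification of the finite simple groups now identifies $G$ up to index $2$. Let $\mathcal E$ consist of $22,176,276$ and of all numbers $q$, $(q^d-1)/(q-1)$ and $2^{d-1}(2^d\pm1)$ with a prime power $q$ and $d\ge2$. This set has density zero.

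\begin{corollary}
Let $N\notin\mathcal E$, and let $u$ be neither self-similar nor symmetric. Then $G\supset\Alt_N$. If moreover $N\equiv2,3\pmod4$, then $G=\Sym_N$.
\end{corollary}

\begin{proof}
A doubly transitive group which does not contain the alternating group has its degree in $\mathcal E$; see the tables in Chapter 7 of \cite{C}. For $N\equiv2,3\pmod4$ the permutation $w$ is odd.
\end{proof}

We do not know whether $G=\Sym_N$ holds for all $u$ which are neither self-similar nor symmetric. Solvability, however, can be decided for every $N$.

\begin{lemma}\label{solvable}
A solvable doubly transitive group which is generated by involutions has degree $2$, $3$, $4$ or $9$. In the last case it is a subgroup of $AGL(2,3)$.
\end{lemma}

\begin{proof}
The group has the form $V\rtimes H$ with $V=\mathbb F_p^d$, where $H\subset GL(V)$ is solvable, transitive on $V\setminus\{0\}$, and generated by elements of order at most $2$. By Huppert's theorem (\cite{Hu}; see Theorem 6.8 of \cite{MW}), one of the following holds:
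\begin{enumerate}
\item[(a)] $H\subset\Gamma L(1,p^d)$;
\item[(b)] $d=2$, $p\in\{3,5,7,11,23\}$, and the image of $H$ in $PGL(2,p)$ is $\Alt_4$ or $\Sym_4$;
\item[(c)] $p^d=3^4$, the Fitting subgroup $E$ of $H$ is extraspecial of order $32$, and $H/E$ has a normal subgroup of order $5$.
\end{enumerate}

In the case (a), an involution other than $-1$ exists only if $p^d=r^2$, and it has the form $v\mapsto\alpha v^r$ with $\alpha^{r+1}=1$. So either $H\subset\{\pm1\}$, or $H$ preserves the norm $v^{r+1}\in\mathbb F_r$. Transitivity forces $p^d\le4$.

In the case (b), all determinants in $H$ are $\pm1$. For $p=5$ they are squares. The image of $H$ then lies in $PSL(2,5)\cong\Alt_5$ and must be $\Alt_4$, which is not generated by involutions. For $p=7,11,23$ the only possible scalars in $H$ are $\pm1$, so $|H|\le48$. But a non-scalar involution fixes a nonzero vector, so $|H|\ge2(p^2-1)\ge96$. Hence $p=3$.

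In the case (c), $H/E$ acts faithfully on $E/Z(E)$ and has order divisible by $5$. So $E$ is of minus type, with orthogonal group $O_4^-(2)\cong\Sym_5$. The non-central involutions of $E$ form five pairs $\pm\gamma_1,\ldots,\pm\gamma_5$. The $\gamma_i$ anticommute, and any four of them generate $E$, which is absolutely irreducible on $V$. An involution $\sigma\in H\setminus E$ normalizes a $5$-cycle, so it acts on the five pairs as a double transposition. After renaming, conjugation by $\sigma$ interchanges $\gamma_1$ with $\gamma_2$ and $\gamma_3$ with $\gamma_4$. Conjugation by $\kappa:=(\gamma_1-\gamma_2)(\gamma_3-\gamma_4)$ does the same, and hence $\sigma=\pm\kappa$. But $\kappa^2=-4=-1$ over $\mathbb F_3$. So all involutions of $H$ lie in $E\ne H$, and (c) cannot occur.
\end{proof}

\begin{theorem}\label{main-a}
Let $x$ be the solution of (\ref{ode-a}) with an arbitrary start in $C_N^A$. If $N\le4$, or if $x$ is symmetric and $N\le9$, or if $x$ is self-similar, then all coordinates of $x$ are expressible by radicals. In all other cases, no non-constant coordinate of $x$ is expressible by quadratures.
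\end{theorem}

\begin{proof}
In the listed cases one only has to solve equations of degree at most $4$. In the other cases, $G$ is transitive on the non-constant coordinates by Theorem \ref{trans-a}, so it is the Galois group of each of them. Suppose that $G$ is solvable. By Theorem \ref{trans-a} and Lemma \ref{solvable}, either $x$ is symmetric and $N\in\{18,19\}$, or $x$ is not symmetric and $N=9$.

In the first case, the nine positive coordinates solve (\ref{ode-b}) with $\nu=1/2$ or $\nu=3/2$. Then $\nu+8$ is $17/2$ or $19/2$. This case is excluded by Lemma \ref{nine} below, whose proof does not use the present theorem.

In the second case we identify $I$ with $\mathbb F_3^2$ such that $G\subset AGL(2,3)$. We take the only fixed point of $w$ as the origin, so that $w=-1$. The group $GL(2,3)$ induces all permutations of the four lines through the origin. We may thus assume that the points
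$$e_1=(1,0),\quad e_2=(0,1),\quad e_3=(1,1),\quad e_4=(-1,1)$$
carry the Hermite zeros $k_a=\pm h_a$, $a=1,\ldots,4$, with certain signs. The form
$$\Phi(x):=\frac14\sum_{a=1}^4\Bigl(\sum_{i\in\mathbb F_3^2}\frac1{x_i-x_{i+e_a}}\Bigr)^2$$
is invariant under $AGL(2,3)$, since replacing $e_a$ by $-e_a$ only changes the sign of the inner sum. So $\Phi(h)\in K$ by Lemmas \ref{residue} and \ref{riccati}. We split the inner sums along parallel lines and obtain
\begin{align*}
\Phi(h)={}&\omega(k_1,k_2,k_3,k_4)^2+\omega(k_2,-k_1,k_4,-k_3)^2\\
&+\omega(k_3,-k_4,-k_1,k_2)^2+\omega(k_4,k_3,-k_2,-k_1)^2,
\end{align*}
where
$$\omega(p,q,r,s):=-\frac3{4p}+\frac1{q-r}+\frac1{r-s}+\frac1{s-q}.$$
With $1/p=p/p^2$ and $1/(q-r)=(q+r)/(q^2-r^2)$, this becomes a quadratic form in the $k_a$ whose coefficients are rational functions of the $\eta_a$. The last two squares contribute $\mp2/(\eta_1-\eta_2)^2$ to the coefficient of $k_1k_2$, and these terms cancel. The first two squares cancel in the same way for $k_3k_4$. The terms with $k_1k_2$ and $k_3k_4$ are therefore
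\begin{equation}\label{component}
-\tfrac32k_1k_2\,J(\eta_1,\eta_2,\eta_3,\eta_4)+\tfrac32k_3k_4\,J(\eta_3,\eta_4,\eta_1,\eta_2)
\end{equation}
with
$$J(p,q,r,s):=(r-s)\Bigl(\frac1{p(q-r)(q-s)}+\frac1{q(p-r)(p-s)}\Bigr).$$
Now (\ref{component}) is the component of $\Phi(h)$ for a nontrivial character of the group of even sign changes. So it vanishes by Lemma \ref{arith}. On the other hand, the $\eta_a$ are the zeros of $\eta^4-36\eta^3+378\eta^2-1260\eta+945$, namely $1.047$, $4.313$, $10.275$, $20.365$ to three decimals. This gives
$$|k_1k_2J(\eta_1,\eta_2,\eta_3,\eta_4)|>0.2,\qquad|k_3k_4J(\eta_3,\eta_4,\eta_1,\eta_2)|<0.1,$$
a contradiction.
\end{proof}

\section{The root system $B_N$}

We return to the labels $1,\ldots,N$. For a solution $x$ of (\ref{ode-b}) with $\nu\ge0$ put $y_i:=x_i^2/2$ and $v(t,z):=\prod_i(z-y_i(t))$. By the recursions in Sections 3 and 4 of \cite{VW}, $v$ is a polynomial with
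\begin{equation}\label{heat-b}
v_t+\mathcal Lv=0,\qquad\mathcal L:=z\partial_z^2+\nu\partial_z.
\end{equation}
From now on, $G$ is the Galois group of $v$ over $\mathbb C(t)$, and $\eta_1>\ldots>\eta_N\ge0$ are the zeros of $L_N^{(\nu-1)}$. The solution is \emph{self-similar} if $y_i(t)=\eta_i(t-\tau)$ for all $i$ and some $\tau$. This holds if and only if $v(\tau,z)=z^N$ for some $\tau$.

\begin{lemma}\label{local-b}
Let $\xi$ be a zero of $v(\tau,\cdot)$ of multiplicity $m$, and let $t=\tau+s^2$.
\begin{enumerate}
\item If $\xi\ne0$, the zeros of $v$ near $\xi$ are power series $\xi+\sqrt{2\xi}\,h's+O(s^2)$ in $s$, where $h'$ runs through the zeros of $\He_m$.
\item If $\xi=0$, they are power series $\eta's^2+O(s^4)$ in $s^2$, where $\eta'$ runs through the zeros of $L_m^{(\nu-1)}$.
\item The $y_i$ are meromorphic at $t=\infty$, with $y_i=\eta_it+O(1)$.
\end{enumerate}
In particular, $G$ is generated by elements of order at most $2$.
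\end{lemma}

\begin{proof}
We have $v(t,\cdot)=e^{-(t-\tau)\mathcal L}v(\tau,\cdot)$. For $\xi\ne0$ give $z-\xi$ and $t-\tau$ the weights $1$ and $2$. The part of lowest weight of $v$ is then a nonzero multiple of $P_m(2\xi(t-\tau),z-\xi)$. For $\xi=0$, the part of lowest degree is a nonzero multiple of $(t-\tau)^mL_m^{(\nu-1)}(z/(t-\tau))$. The part of highest degree is a nonzero multiple of $t^NL_N^{(\nu-1)}(z/t)$. These Hermite and Laguerre polynomials have simple zeros, and we conclude as in Lemma \ref{local-a}.
\end{proof}

The role of Lemma \ref{arith} is now played by the hypothesis
\begin{equation}\label{hyp}
\text{the Galois group of $L_N^{(\nu-1)}$ over $\mathbb Q(\nu)$ contains $\Alt_N$.}
\end{equation}
It holds for all $N$ if $\nu\in\{1/2,1,3/2,2\}$ by \cite{Sch0,Sch,La}, and for each fixed rational $\nu>0$ if $N$ is large by \cite{H}. For fixed $N\ge5$ it holds for all transcendental and all but finitely many rational $\nu$ by \cite{HW}.

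\begin{theorem}\label{trans-b}
Let $N\ge5$ and $\nu>0$ satisfy (\ref{hyp}). Then $G$ is doubly transitive for each solution of (\ref{ode-b}) which is not self-similar.
\end{theorem}

\begin{proof}
Let $K$ be generated over $\mathbb Q(\nu)$ by $K_N$ and the zeros of all $L_m^{(\nu-1)}$ with $m<N$. Its Galois group over $\mathbb Q(\nu)$ has no composition factor $\Alt_N$. So $L_N^{(\nu-1)}$ still has a Galois group containing $\Alt_N$ over $K$.

Let $S$ and $R$ be orbits of $G$ on points and on unordered pairs. Then
$$\sum_{i\in S}\frac{\dot y_i^2}{y_i}\qquad\text{and}\qquad\sum_{\{i,j\}\in R}W(y_i,y_j)$$
are rational functions of $t$. By Lemma \ref{local-b} their poles are simple. Their residues are sums of numbers $h'^2/2$ and $\eta'$ for the first function, and of numbers $(h'-h'')^{-2}$ and $W(\eta',\eta'')$ for the second. Since $0$ is never a zero of multiplicity $N$, these residues lie in $K$. Comparison with $t=\infty$ yields
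\begin{equation}\label{res-b}
\sum_{i\in S}\eta_i\in K,\qquad\sum_{\{i,j\}\in R}W(\eta_i,\eta_j)\in K.
\end{equation}
As in (\ref{subsets}), the first relation shows that $G$ is transitive. Hence the graph $R$ is regular. By the second relation and Lemma \ref{pairs}, its adjacency matrix is $\lambda_i+\lambda_j$, and regularity forces all $\lambda_i$ to be equal. So $R$ is complete. As $G$ contains an involution, it is doubly transitive.
\end{proof}

For $N=9$, Lemma \ref{solvable} leaves the subgroups of $AGL(2,3)$. We exclude them for many $\nu$ by reduction modulo a prime.

\begin{lemma}\label{nine}
Let $N=9$. Let $\nu>0$ be transcendental, or rational such that the numerator of $\nu+8$ has a prime factor $\ell>7$. If $x$ is not self-similar, then $G$ is not contained in a copy of $AGL(2,3)$ acting on $\mathbb F_3^2$.
\end{lemma}

\begin{proof}
Suppose the contrary. Then $G$ has no element of order $9$, and each element $\ne1$ of $G$ fixes at most three points.

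Choose a non-archimedean absolute value $|\cdot|$ on $\mathbb C$ with residue characteristic $\ell>7$ and $|\nu+8|<1$. For transcendental $\nu$ we may take $\ell=11$. The residue field $\mathbb F$ is algebraically closed. We use the following standard fact (\cite{L}, Chapter VII, \S2). If a polynomial in $t,z$ has integral coefficients, is monic in $z$, and has a separable reduction, then the Galois group of the reduction over $\mathbb F(t)$ embeds, as a permutation group, into that of the polynomial over $\mathbb C(t)$.

Rescale $v$ such that $f(t):=v(t,0)=\prod_{j=1}^9(t-t_j)$ is monic. By (\ref{heat-b}),
$$v(t,z)=\sum_{k=0}^9\frac{(-z)^k}{k!\,(\nu)_k}f^{(k)}(t),\qquad(\nu)_k:=\nu(\nu+1)\cdots(\nu+k-1).$$
As $x$ is not self-similar, the $t_j$ are not all equal. The numbers $(\nu)_k$ with $k\le8$ are units, and $\varepsilon:=(\nu)_9$ satisfies $0<|\varepsilon|<1$.

Consider a disc $|t-\tau|\le|\rho|$ which contains exactly $\kappa$ of the $t_j$. Write $f(\tau+\rho t)=\gamma g(t)$, where $\gamma$ is $\rho^\kappa$ times the product of $\tau-t_j$ over the remaining $t_j$. Then $g$ has integral coefficients, and its reduction $\bar g$ is monic of degree $\kappa$. For $\lambda\ne0$,
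\begin{equation}\label{scaled}
\frac{v(\tau+\rho t,\lambda z)}{\gamma}=-\frac{\lambda^9}{\varepsilon\gamma}z^9+\sum_{k=0}^8\frac{(-\lambda z/\rho)^k}{k!\,(\nu)_k}g^{(k)}(t).
\end{equation}
Put $\theta:=|\varepsilon\gamma/\rho^9|$. If $\theta<1$, we choose $\lambda^9=-\varepsilon\gamma$, and (\ref{scaled}) reduces to $z^9+\bar g(t)$. Since $G$ has no element of order $9$, all multiplicities of the zeros of $\bar g$ are then divisible by $3$.

The smallest disc containing all $t_j$, say of radius $r_0$, has $\theta=|\varepsilon|<1$. Its $\bar g$ has at least two different zeros, so one of them has multiplicity exactly $3$. After renumbering, $\{t_1,t_2,t_3\}$ thus has a diameter $r_1<r_0$ and the distance $r_0$ from each of the other $t_j$. For $\tau=t_1$ and $r_1\le|\rho|<r_0$ we have $\kappa=3$ and $\theta=|\varepsilon|(r_0/|\rho|)^6$. If $r_1>|\varepsilon|^{1/6}r_0$, the choice $|\rho|=r_1$ gives $\theta<1$ and a cubic $\bar g$ with two different zeros, which is impossible. So we may take $|\rho|=|\varepsilon|^{1/6}r_0$. Then $\theta=1$, and for $\lambda=\rho$ the reduction of (\ref{scaled}) is
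$$F=\mu z^9+\frac{z^3}{336}+\frac{z^2}{112}\bar g''+\frac z8\bar g'+\bar g,\qquad\mu\ne0.$$
For $t\to\infty$ the zeros of $F$ behave like those of $\mu z^9+t^3$. Hence $F$ is separable, and its discriminant $\Delta(t)$ has degree $24$. We also put
$$Q:=56(9F-zF_z)=z^3+q_1z^2+q_2z+q_3,\qquad q_1=\tfrac72\bar g'',\quad q_2=56\bar g',\quad q_3=504\bar g.$$

Fix $t_0\in\mathbb F$. The multiplicity $m_0$ of $z=0$ in $F(t_0,\cdot)$ equals that of $t_0$ in $\bar g$. Let $m_1,m_2,\ldots$ be the multiplicities of the other zeros. Counting zeros of $Q(t_0,\cdot)$ gives $m_0+\sum_{j\ge1}(m_j-1)\le3$. Now $F$ solves (\ref{heat-b}) with $\nu=-8$ and has degree $3$ in $t$. Moreover, $\He_m$ for $m\le4$ and, by (\ref{disc}), $L_m^{(-9)}$ for $m\le3$ are separable over $\mathbb F$. So Lemma \ref{local-b}(1),(2) holds for $F$ with formal power series, by the same proof. The inertia group at $t_0$ is therefore generated by a product of $\sum_{j\ge1}\lfloor m_j/2\rfloor$ disjoint transpositions. This number must be $0$ or at least $3$.

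If it is $0$, then $\Delta$ has order $m_0(m_0-1)$ at $t_0$, and all such points together account for at most $6$ zeros of $\Delta$. Otherwise $m_0=0$, and the multiple zeros of $F(t_0,\cdot)$ are three double zeros. Then $\Delta$ has order $3$ at $t_0$, and $Q(t_0,\cdot)^2$ divides $F(t_0,\cdot)$. This therefore happens for at least $(24-6)/3=6$ values $t_0$.

For these $t_0$, the Laurent series $F/Q^2=\mu z^9/Q^2+O(z^{-3})$ at $z=\infty$ is a polynomial. Its coefficient of $z^{-1}$ vanishes, which means that
$$5q_1^4-12q_1^2q_2+6q_1q_3+3q_2^2=0.$$
The leading terms of $q_1,q_2,q_3$ are $21t$, $168t^2$, $504t^3$. So the left-hand side is a polynomial in $t$ of degree $4$ with leading coefficient $231525=3^3\cdot5^2\cdot7^3\ne0$ in $\mathbb F$. It cannot have six zeros.
\end{proof}

Theorem \ref{trans-b} and Lemmas \ref{solvable} and \ref{nine} together give:

\begin{theorem}\label{main-b}
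Let $N\ge5$ and $\nu>0$ satisfy (\ref{hyp}). If $N=9$, assume in addition that $\nu$ is as in Lemma \ref{nine}. Then for each start in $C_N^B$, either the solution of (\ref{ode-b}) is self-similar, or none of its coordinates is expressible by quadratures.
\end{theorem}

Without an arithmetic hypothesis, both theorems of this section fail.

\begin{example}
The three-term recurrence gives $L_5^{(\nu-1)}(\nu)=\nu(5\nu-12)/15$. Let $N=5$ and $\nu=12/5$, and put
$$v(t,z):=-120\,(t+1)^5L_5^{(\nu-1)}\Bigl(\frac z{t+1}\Bigr)+\gamma\bigl(z-\nu(t+1)\bigr).$$
This polynomial solves (\ref{heat-b}). For small real $\gamma\ne0$ it has five distinct positive zeros at $t=0$, so it belongs to a solution of (\ref{ode-b}). This solution is not self-similar, since $v(t,0)$ has distinct zeros. Nevertheless $v$ is divisible by $z-\nu(t+1)$, and the other factor has degree $4$. Hence all coordinates are expressible by radicals.
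\end{example}

\section{The root system $D_N$}

We keep the notation of Section 3, now with $\nu=0$. We have $L_N^{(-1)}(z)=-\frac zNL_{N-1}^{(1)}(z)$, so that $\eta_N=0$. By (\ref{heat-b}), the product of the $y_i$ is constant. Hence the number $M$ of coordinates which do not vanish identically is $N$ if $x_N(0)\ne0$, and $N-1$ otherwise.

\begin{theorem}\label{main-d}
Let $N\ge6$, and let $x$ be a solution with start in $C_N^D$ which is not self-similar. Then $G$ is doubly transitive on $y_1,\ldots,y_M$. If $M\ne9$, then none of $x_1,\ldots,x_M$ is expressible by quadratures. In particular, for $N\ge11$ only the self-similar solutions are expressible by quadratures.
\end{theorem}

\begin{proof}
If $x_N(0)=0$, then by Section 4 of \cite{VW} the other coordinates solve (\ref{ode-b}) for $B_{N-1}$ with $\nu=2$. Here (\ref{hyp}) holds, and Theorems \ref{trans-b} and \ref{main-b} apply.

Let $x_N(0)\ne0$. Then $v(t,0)$ is a nonzero constant, so the case (2) of Lemma \ref{local-b} does not occur. Moreover, $y_N$ is asymptotic to a nonzero multiple of $t^{1-N}$ at infinity, and thus $t\dot y_N^2/y_N\to0=\eta_N$. The proof of (\ref{res-b}) therefore applies with $K:=K_N$. By \cite{Sch}, the Galois group of $L_{N-1}^{(1)}$ over $\mathbb Q$ contains $\Alt_{N-1}$. As $\Gal(K_N/\mathbb Q)$ has no such composition factor, this remains true over $K$.

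By the first relation in (\ref{res-b}), the indices $1,\ldots,N-1$ lie in one orbit. If $G$ fixed the index $N$, then $y_N$ would be a nonzero polynomial which tends to $0$. So $G$ is transitive.

Let $(r_{ij})$ be the adjacency matrix of an orbit $R$ on pairs. The second relation in (\ref{res-b}) reads
$$\sum_{a<b<N}r_{ab}W(\eta_a,\eta_b)+\sum_{a<N}\frac{r_{aN}}{\eta_a}\in K.$$
By Lemma \ref{pairs}, $r_{ab}=\lambda_a+\lambda_b$ for distinct $a,b<N$. In particular, all differences $\lambda_a-\lambda_b$ are integers. As $R$ is regular, $(N-3)\lambda_a+r_{aN}$ does not depend on $a$. Since $N-3\ge3$, all $\lambda_a$ are equal, and so are all $r_{aN}$. The vertex $N$ of the non-empty regular graph $R$ thus has degree $N-1$, and $R$ is complete. As $G$ contains an involution, it is doubly transitive. Lemma \ref{solvable} now gives the remaining claims.
\end{proof}

\medskip
\noindent\emph{Note on the abstract.} The words ``necessary-in-general'' mean only that Theorems \ref{trans-b} and \ref{main-b} become false if (\ref{hyp}) is omitted, as the example with $N=5$ shows. We do not prove that (\ref{hyp}) is necessary for any $N\ge10$.

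\end{document}
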